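# Tight Generalization Bounds for Warm-Started Bilevel Optimization with Randomly Sampled Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task bilevel optimization, warm-start means that each of $N$ tasks keeps its inner iterate and resumes from it when next sampled. We compare the validation loss of these iterates with the test loss of a new task trained on a random subsample of the hyperparameter trajectory. Suppose that the loss is bounded, the tasks are i.i.d. and sampled uniformly, and each hyperparameter carries at most $b$ nats. After $E\ge1$ passes, the gap is $O(\sqrt{(bE+\ln(2/\delta))/N})$ with probability $1-\delta$, for every inner solver and every outer optimizer. The rate $\sqrt{bE/N}$ is attained. For bounded real hyperparameters, a Lipschitz loss and a smooth strongly convex inner problem, we obtain a bound independent of the number of outer steps. Under a cyclic task order, one hyperparameter and a quadratic inner problem can produce a gap of $1/4$ for every $N$.

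| Setting | Cold-start | Warm-start, uniform sampling | Warm-start, cyclic order |
|---|---|---|---|
| Any inner solver, $b\ge\ln3$ nats per hyperparameter | $O(\sqrt{b/N})$ | $\Theta(\sqrt{bE/N})$ | $\Theta(1)$ |
| Convex inner problem, $x\in\mathbb R^d$ | $\widetilde O(\sqrt{d/N})$ | $\widetilde\Theta(\sqrt{dE/N})$ | $\Theta(1)$ |
| Strongly convex inner problem, $x\in\mathbb R^d$ | $\widetilde O(\sqrt{d/N})$ | $\widetilde\Theta\big(\sqrt{d\min\{E,\frac1{1-r}\}/N}\big)$ | $\Theta(1)$ |

*Table 1. Worst-case gap to a new task, capped at 1, with $r=(1-\alpha_y\mu)^K$. The last two rows use Assumption 3.3. The lower bounds for uniform sampling need $E\ge4$, $d\ge2$ and $r\ge1/2$. The cyclic lower bound occurs at $E=N+1$.*

| Schedule | Uniform | Random reshuffling | Cyclic |
|---|---|---|---|
| Bound on $\Gamma$ | $b(1+E)$ | $b(1+E+E\ln N)$ | $b(1+T)$ |

*Table 2. The complexity $\Gamma$ of Eq. (1) after $T$ outer steps forming $E$ complete passes.*

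## 1. Outlines

- Section 2 describes the problem, the results and earlier work.
- Section 3 gives the assumptions and the formal statements.
- Section 4 contains the proofs:
  - auxiliary lemmas (4.1) and the key lemma (4.2);
  - bounds for new tasks (4.3) and for the training tasks (4.4);
  - real hyperparameters with convex inner problems (4.5);
  - lower bounds for uniform sampling (4.6) and cyclic order (4.7).
- Section 5 discusses the assumptions and the cases left open.
- Section 6 discusses the use of warm-start in meta-learning.

## 2. Main results

Our starting point is a manuscript (Anonymous) that compares warm-start and cold-start hyperparameter tuning through uniform stability on validation data. Its stability constants eventually grow exponentially with the number $T$ of outer steps. It sets meta-learning aside, because storage is costly and a randomly drawn task has no inner solution from the preceding step.

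Such a task does have a stale solution from its last visit. Resuming from it, as in Algorithm 1, is standard in multi-task bilevel methods (Guo et al., 2021) and personalized federated learning (Pillutla et al., 2022). Grazzi et al. (2023) also tested it in meta-learning. The risk, observed for a single task by Vicol et al. (2022), is that the hyperparameter trajectory writes validation data into the inner iterate. Here there are $N$ iterates to write into.

**Algorithm 1** Multi-task bilevel optimization with warm-start

1. **Input:** $T$, $K$, batch size $B$, step sizes $\alpha_x,\alpha_y$.
2. **Initialize:** $x_0$, and $y_i=y_0$ for $i=1,\dots,N$.
3. **For** $t=0,\dots,T-1$:
   - Draw a batch $\mathcal B_t$ of $B$ tasks.
   - For each $i\in\mathcal B_t$, repeat $K$ times: $y_i\leftarrow y_i-\alpha_y\nabla_y g_i(x_t,y_i)$.
   - Set $x_{t+1}=x_t-\frac{\alpha_x}{B}\sum_{i\in\mathcal B_t}\widehat\nabla_x f_i(x_t,y_i)$.

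Here $g_i$ and $f_i$ are the training and validation objectives of task $i$. The estimate $\widehat\nabla_xf_i$ is $\nabla_1f_i$ plus an approximate Jacobian applied to $\nabla_2f_i$. The Jacobian comes from iterative differentiation (ITD) or approximate implicit differentiation (AID). The number of passes is $E=BT/N$. Cold-start resets $y_i$ at each visit and returns the $K$-step solution at $x_T$.

Tables 1 and 2 summarize the results. **Under uniform sampling, generalization is governed by the number of hyperparameters that one task sees, which is about $E$, and not by the length $T$ of the trajectory.** This holds even if the outer optimizer reads all validation data and all inner iterates at every step.

**Relation to earlier work.** Stability bounds for hyperparameter optimization go back to Bao et al. (2021), with refinements by Zhang et al. (2024) and lower bounds by Wang et al. (2024). They concern a single inner model and require smoothness.

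Bounds for new tasks or clients (Baxter, 2000; Pentina & Lampert, 2014; Wang et al., 2025) charge for the shared object that is learned. So do mutual-information bounds (Xu & Raginsky, 2017). Such arguments give the cold-start column of Table 1. Under warm-start the shared object is the whole trajectory, and charging for it gives $\sqrt{bT/N}$. For $B=1$ this is vacuous after one pass, whereas our bound remains informative for $T\ll N^2/b$.

Blanc (2023) obtains a quadratic horizon in adaptive data analysis. There the data points have no state, and the analyst sees only short answers to subsampled queries. Alon et al. (2021) study one random sample from an adaptively chosen stream. We need the empirical law of $N$ entire subsequences, where the stream can react to which task received which symbol. Feedback of this kind can greatly increase the capacity of broadcast channels (Wang, 2012; Maddah-Ali & Tse, 2012). We prove that, for bounded losses, it costs only a constant factor. We know of no earlier bound of this form for tasks that keep a state.

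## 3. The Theoretical Results

All spaces are standard Borel and all maps are measurable. The letters $c,C$ denote positive absolute constants.

The tasks $\xi_i=(\theta_i,S_i^{val})$ are i.i.d. with law $\mathcal T$. The variable $\theta_i$ contains the training data and any seed of the inner solver, and it determines a distribution $\mathcal D_{\theta_i}$. Given $\theta_i$, the set $S_i^{val}$ consists of $m$ independent draws from $\mathcal D_{\theta_i}$. The loss $\ell(x,y;z)$ lies in $[0,1]$, and $f_i$ is its average over $S_i^{val}$.

The *record* of task $i$ is $Y_i=(Y_{i,t})_{t<T}$, where $Y_{i,t}=x_t$ if $i\in\mathcal B_t$ and $Y_{i,t}=\bot$ otherwise. Its final model is $y_i=\Phi(\theta_i,Y_i,x_T)$ for a fixed but arbitrary map $\Phi$. This covers Algorithm 1, nonconvex inner problems, momentum and inner SGD. The *run* consists of all tasks, hyperparameters and batches.

**Assumption 3.1 (schedule).** Given the tasks, $x_0,\dots,x_t$ and the earlier batches, $\mathcal B_t$ is a uniform $B$-subset of an eligible set $\mathcal A_t$. The size $|\mathcal A_t|$ is deterministic. Whether $i\in\mathcal A_t$ depends only on $i$, $t$ and the earlier visit times of $i$. We put $p_t=B/|\mathcal A_t|$ and $p_T=1$.

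Uniform sampling has $\mathcal A_t=[N]$. Random reshuffling takes the tasks not yet visited in the current pass. A cyclic order has $p_t=1$.

**Assumption 3.2 (information per hyperparameter).** For $0\le t\le T$, let $\kappa_t$ be the conditional law of $x_t$ given the tasks and all earlier hyperparameters and batches. There are fixed probability measures $Q_t$ and numbers $b_t$ such that $\kappa_t\ll Q_t$ and $\int(d\kappa_t/dQ_t)^2\,dQ_t\le e^{b_t}$ almost surely.

If $x_t$ lies in a fixed finite set $\mathcal X_t$, as in floating-point arithmetic, we can take $b_t=\ln|\mathcal X_t|$. If $x_t$ is a point of norm at most $R$ plus fresh $\mathcal N(0,s^2I)$ noise, we can take $b_t=R^2/s^2$ in any dimension. The outer rule is otherwise unrestricted. Define

$$\Gamma=\sum_{t=0}^{T}p_tb_t,\qquad b=\max_t b_t. \tag{1}$$

For noiseless real hyperparameters we use the following assumption in place of Assumption 3.2.

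**Assumption 3.3 (convex inner problem).** The inner updates are those of Algorithm 1, the outer rule is arbitrary, and:

a) $x_t\in\mathbb R^d$ and $\|x_t\|\le R$ for all $t$;

b) $\ell(\cdot,\cdot;z)$ is $M$-Lipschitz;

c) for every task, $g(x,\cdot)$ is $\mu$-strongly convex with $\mu\ge0$, $\nabla_yg$ is $L$-Lipschitz in $(x,y)$, and $\alpha_y\le1/L$.

**Definition 3.4 (replay and risks).** Independently of the run, draw a task $\xi'\sim\mathcal T$, a uniform index $I\in[N]$ and a copy $(\mathcal B'_t)$ of the schedule. Put $Y'_t=x_t$ if $I\in\mathcal B'_t$, and $Y'_t=\bot$ otherwise. The *replayed model* is $y'=\Phi(\theta',Y',x_T)$. Define

$$\widehat R=\frac1N\sum_i f_i(x_T,y_i),\qquad R^{own}=\frac1N\sum_i\mathbb E_{z\sim\mathcal D_{\theta_i}}\ell(x_T,y_i;z),$$

$$R^{new}=\mathbb E\big[\mathbb E_{z\sim\mathcal D_{\theta'}}\ell(x_T,y';z)\,\big|\,\text{run}\big].$$

Under uniform sampling, replay keeps each $x_t$ independently with probability $B/N$ and trains the new task through the kept values. It uses no validation data from the new task.

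The key lemma says that a training task is hard to distinguish from a replayed one.

**Lemma 3.5.** *Suppose Assumptions 3.1 and 3.2 hold. Condition the run on any event of probability $e^{-\lambda}>0$. Let $\sigma$ be an independent fair sign. Put $W=(I,\xi_I,Y_I,x_T)$ if $\sigma=1$, and $W=(I,\xi',Y',x_T)$ if $\sigma=-1$. Then*

$$\mathbb E\big[(\mathbb E[\sigma\mid W])^2\big]\le\frac{96(\Gamma+\lambda)}N.$$

Our main result follows from it.

**Theorem 3.6 (new tasks).** *Suppose Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*

$$|R^{new}-\widehat R|\le10\sqrt{\frac{\Gamma+\ln(2/\delta)}N},\qquad R^{new}\le2\widehat R+216\,\frac{\Gamma+\ln(1/\delta)}N.$$

On the training tasks themselves, the relevant sample size is $Nm$.

**Theorem 3.7 (training tasks).** *Suppose Assumptions 3.1 and 3.2 hold, and let $\Gamma'=\Gamma+(b+1)\ln N$. Then*

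$$\big|\mathbb E[R^{own}-\widehat R]\big|\le18\sqrt{\frac{\Gamma+2}{Nm}}+\frac{384\,\Gamma}N\min\Big\{1,\sqrt{\frac{\Gamma'}m}\Big\}.$$

*If $N\ge\Gamma\min\{m,\Gamma'\}$, this is at most $C\sqrt{(\Gamma+2)/(Nm)}$.*

For real hyperparameters, with the convention $1/0=\infty$, put

$$r=(1-\alpha_y\mu)^K,\qquad H=1+\min\Big\{E,\frac1{1-r}\Big\},\qquad\Lambda=\ln\big(3NmKH(1+MR)\big).$$

**Theorem 3.8 (convex inner problems).** *Suppose sampling is uniform and Assumption 3.3 holds. With probability at least $1-\delta$,*

$$|R^{new}-\widehat R|\le C\sqrt{\frac{dH\Lambda^2+\ln(1/\delta)}N}.$$

*If $N\ge dH\Lambda^2\min\{m,dH\Lambda^2\}$, then also $|\mathbb E[R^{own}-\widehat R]|\le C\Lambda\sqrt{dH/(Nm)}$.*

For $\mu>0$ we have $H\le2+1/(\alpha_y\mu K)$, so these bounds do not grow with $T$. Algorithm 1 attains them up to the factor $\Lambda$.

**Theorem 3.9 (lower bound).** *Let sampling be uniform, with $E\ge4$, $d\ge2$, $0\le\alpha_y\mu\le1$ and $r\ge1/2$. For every $m$ there are instances and step sizes $\alpha_x$ for which Algorithm 1, with ITD or AID, satisfies respectively*

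$$\mathbb E[R^{new}-\widehat R]\ge c\min\Big\{1,\sqrt{\frac{dH}N}\Big\},\qquad\mathbb E[R^{own}-\widehat R]\ge c\min\Big\{1,\sqrt{\frac{dH}{Nm}}\Big\}.$$

*Assumption 3.3 holds with $L=1/\alpha_y$, $M\le C\sqrt d$ and $R\le T+2Nm\sqrt d$. When $\mu=0$, the same risks arise from an outer rule that satisfies Assumption 3.2 with $b=(d-1)\ln2$ and $\Gamma=bE$.*

The last sentence shows that the rate $\sqrt{\Gamma/N}$ of Theorem 3.6 is optimal up to an absolute constant. Finally, the randomness of the schedule cannot be dropped.

**Theorem 3.10 (cyclic order).** *For every $K\ge1$ there is an instance with $x,y\in\mathbb R$, $m=B=1$, $\alpha_x=1$ and a convex quadratic $g$ with the following properties. Assumption 3.3 holds under every schedule, with $R=1$ and absolute constants $M,L,\mu>0$, and $\nabla\ell$ is $L$-Lipschitz. For every $N$, Algorithm 1 with ITD or AID, cyclic order and $T=N(N+1)$ gives*

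$$\widehat R=\tfrac14,\qquad R^{own}=R^{new}=\tfrac12\qquad\text{almost surely.}$$

On the same instance, Theorem 3.8 shows that uniform sampling gives an expected gap $O(\ln(3NK)/\sqrt N)$ for every $T$.

## 4. Proofs of Main Theoretical Results

### 4.1. Useful Lemmas

We write $\mathrm{kl}$ for the relative entropy between Bernoulli laws and $\mathsf I$ for mutual information. We use the variational inequality $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^\psi$.

The first lemma is a known type of entropy subadditivity (compare Carlen et al., 2006). We include a proof.

**Lemma 4.1.** *Let $\nu_0$ be uniform on the $B$-subsets of an $n$-element set, and let $p=B/n$. If a law $\nu$ on these subsets has inclusion probabilities $\rho_i$, then $\sum_i\mathrm{kl}(\rho_i\|p)\le2\,\mathrm{KL}(\nu\|\nu_0)$.*

*Proof.* We may assume $p<1$. Let $O_i$ be the inclusion indicators. Under $\nu_0$, any $j$ given elements are all included with probability at most $p^j$. For $s_i\ge0$, expanding the product therefore gives

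$$\mathbb E_{\nu_0}e^{\sum_is_iO_i}=\mathbb E_{\nu_0}\prod_i\big(1+(e^{s_i}-1)O_i\big)\le\prod_i(1-p+pe^{s_i}).$$

Hence $\mathrm{KL}(\nu\|\nu_0)\ge\sum_i[s_i\rho_i-\ln(1-p+pe^{s_i})]$. The supremum over $s_i\ge0$ is $\sum_{\rho_i>p}\mathrm{kl}(\rho_i\|p)$. The same argument for complements bounds the terms with $\rho_i<p$. ∎

For a random sign $\sigma$, put $V(W)=\mathbb E[(\mathbb E[\sigma\mid W])^2]$. If $|A|\le1$, Pinsker's inequality gives

$$\mathbb E\big(\mathbb E[A\mid F,O]-\mathbb E[A\mid F]\big)^2\le2\,\mathsf I(A;O\mid F). \tag{2}$$

The next lemma is the main technical step. It concerns an observation whose occurrence may be correlated with everything else. Up to an additive error, such an observation is worth no more than an independent one made four times as often.

**Lemma 4.2.** *Let $\sigma\in\{\pm1\}$, $O\in\{0,1\}$, $G$ and $X$ be jointly distributed. Put $Y=X$ if $O=1$, and $Y=\bot$ otherwise. Let $\pi\in[0,p]$ be a function of $G$. Put $\rho=\mathbb P(O=1\mid\sigma,G,X)$ and $\varepsilon=\mathbb E\,\mathrm{kl}(\rho\|\pi)$. Then*

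$$V(G,Y)-V(G)\le\min\{1,4p\}\big(V(G,X)-V(G)\big)+24\varepsilon.$$

*Proof.* Since $\pi$ depends only on $G$, we have $\mathsf I(\sigma,X;O\mid G)\le\varepsilon$. By the chain rule, both $\mathsf I(X;O\mid G)$ and $\mathsf I(\sigma;O\mid G,X)$ are at most $\varepsilon$.

Let $h_0,h_1,h_2$ be the conditional means of $\sigma$ given $G$, $(G,X)$ and $(G,X,O)$. Put $\Delta=h_1-h_0$, so that $\mathbb E\Delta^2=V(G,X)-V(G)$ and $|\Delta|\le2$. Applying (2) to $\sigma$ and to $h_1$ gives

$$\mathbb E(h_2-h_1)^2\le2\varepsilon,\qquad\mathbb E\big(\mathbb E[\Delta\mid G,O]\big)^2\le2\varepsilon.$$

Since $Y$ is a function of $(X,O)$, we get $V(G,Y)-V(G)\le\mathbb E\Delta^2+2\varepsilon$. This proves the bound with factor 1.

For the factor $4p$, write

$$\mathbb E[\sigma\mid G,Y]-h_0=\mathbb E[h_2-h_1\mid G,Y]+\Big(O\Delta+(1-O)\,\mathbb E[\Delta\mid G,O]\Big).$$

We have $\rho\le2\pi+2(\sqrt\rho-\sqrt\pi)^2\le2p+2\,\mathrm{kl}(\rho\|\pi)$. Thus $\mathbb E[O\Delta^2]=\mathbb E[\rho\Delta^2]\le2p\,\mathbb E\Delta^2+8\varepsilon$. Taking second moments in the display yields

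$$V(G,Y)-V(G)\le2(2\varepsilon)+2\big(2p\,\mathbb E\Delta^2+8\varepsilon+2\varepsilon\big)=4p\,\mathbb E\Delta^2+24\varepsilon.\qquad∎$$

**Lemma 4.3.** *Let $\eta_l$ be finitely many independent signs with means $\beta_l\ge0$, and let $v_l\ge0$. Then $F(\beta)=\mathbb E\tanh(\sum_lv_l\eta_l)\ge0$. If $\sum_lv_l^2\le1$, then $F(\beta)\ge c\min\{1,\sum_lv_l\beta_l\}$.*

*Proof.* We have $F(0)=0$. With $X_l=\sum_{j\ne l}v_j\eta_j$,

$$\partial_lF=\tfrac12\mathbb E[\tanh(X_l+v_l)-\tanh(X_l-v_l)]\ge0.$$

This proves the first claim. For the second, monotonicity lets us scale $\beta$ down until $\sum_lv_l\beta_l\le1$. On the segment from $0$ to $\beta$ we then have $\mathbb EX_l^2\le2$, so $\mathbb P(|X_l|\le2)\ge1/2$. Hence $\partial_lF\ge v_l/(2\cosh^23)$. Integrate along the segment. ∎

### 4.2. Proof of Lemma 3.5

We replace the observations of a task by independent "ghost" observations, one round at a time, starting from the last. Ghost samples are a classical device; see Alon et al. (2021) for a sequential version. Here the same ghost observations serve all $N$ tasks, so their information is charged only once. All laws below refer to the conditioned run.

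**Step 1: ghost observations.** Put $q_t=\min\{1,4p_t\}$. Let $U_t\sim\mathrm{Bernoulli}(q_t)$, $0\le t\le T$, be independent of each other and of everything else. Put $Z_t=x_t$ if $U_t=1$, and $Z_t=\bot$ otherwise. In particular, $Z_T=x_T$.

Let $F_t^-$ be the history just before $x_t$ is drawn, including all tasks, and let $F_t=(F_t^-,x_t)$. Then $F_{t+1}^-=(F_t,\mathcal B_t)$. Let $\nu_t$ be uniform on the $B$-subsets of $\mathcal A_t$. Define

$$e_{-1}=\mathbb E\,\mathrm{KL}(P_{\xi_{1:N}\mid Z}\|\mathcal T^N),\qquad e_t=\mathbb E\,\mathrm{KL}(P_{\mathcal B_t\mid F_t,Z_{>t}}\|\nu_t).$$

**Step 2: the information budget.** We claim that

$$e_{-1}+\sum_{t<T}e_t\le4\Gamma+2\lambda. \tag{3}$$

The conditioned run has relative entropy $\lambda$ with respect to the original run. The chain rule splits it as $\lambda=\lambda^\xi+\sum_t\lambda_t^x+\sum_t\lambda_t^{\mathcal B}$, where

$$\lambda^\xi=\mathrm{KL}(P_{\xi_{1:N}}\|\mathcal T^N),\quad\lambda_t^x=\mathbb E\,\mathrm{KL}(P_{x_t\mid F_t^-}\|\kappa_t),\quad\lambda^{\mathcal B}_t=\mathbb E\,\mathrm{KL}(P_{\mathcal B_t\mid F_t}\|\nu_t).$$

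Let $\widetilde Q_t=q_tQ_t+(1-q_t)\delta_\bot$, and write $\widetilde Q_{\ge t}$ and $\widetilde Q_{>t}$ for the product measures. Put

$$D_t^-=\mathbb E\,\mathrm{KL}(P_{Z_{\ge t}\mid F_t^-}\|\widetilde Q_{\ge t}),\qquad D_t=\mathbb E\,\mathrm{KL}(P_{Z_{>t}\mid F_t}\|\widetilde Q_{>t}),\qquad D_T=0.$$

For any law $\nu\ll\kappa_t$, the variational inequality and Assumption 3.2 give

$$\mathrm{KL}(\nu\|Q_t)=\mathrm{KL}(\nu\|\kappa_t)+\mathbb E_\nu\ln\frac{d\kappa_t}{dQ_t}\le2\,\mathrm{KL}(\nu\|\kappa_t)+b_t.$$

Split $D_t^-$ at $Z_t$ by the chain rule. The first part equals $q_t\,\mathbb E\,\mathrm{KL}(P_{x_t\mid F_t^-}\|Q_t)$. The second part is at most $D_t$ by convexity, because $Z_t$ is a function of $x_t$ and the independent bit $U_t$. Therefore

$$D_t^-\le q_tb_t+2\lambda_t^x+D_t.$$

Convexity also gives $D_t\le D_{t+1}^-$, so all these quantities are finite. Moreover,

$$e_t=\lambda_t^{\mathcal B}+\mathsf I(\mathcal B_t;Z_{>t}\mid F_t)=\lambda^{\mathcal B}_t+D_{t+1}^--D_t,$$

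$$e_{-1}=\lambda^\xi+\mathsf I(\xi_{1:N};Z)\le\lambda^\xi+D_0^-.$$

Their sum is at most $\lambda^\xi+\sum_t\lambda_t^{\mathcal B}+\sum_{t=0}^T(D_t^--D_t)$. Since $\sum_tq_tb_t\le4\Gamma$, this proves (3).

**Step 3: one replacement.** Write $W=(I,\xi^\circ,Y^\circ,x_T)$, and define

$$W_t=(I,\xi^\circ,Y^\circ_{<t},Z_{\ge t}),\qquad0\le t\le T.$$

Then $W_T=W$. Fix $t<T$ and put $G=(I,\xi^\circ,Y^\circ_{<t},Z_{>t})$. We have $W_{t+1}=(G,Y^\circ_t)$ and $W_t=(G,Z_t)$. Since $U_t$ is independent of $(\sigma,G,x_t)$,

$$V(W_t)=V(G)+q_t\big(V(G,x_t)-V(G)\big).$$

Apply Lemma 4.2 with $X=x_t$, $O=\mathbf 1\{Y_t^\circ\ne\bot\}$ and $p=p_t$. Take $\pi=p_t$ if an index $I$ with the visit times of $Y^\circ_{<t}$ is eligible, and $\pi=0$ otherwise. This is a function of $G$ by Assumption 3.1. We obtain

$$V(W_{t+1})\le V(W_t)+24\varepsilon_t,\qquad\varepsilon_t=\mathbb E\,\mathrm{kl}(\rho\|\pi).$$

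On $\{\sigma=-1\}$, the visits come from a schedule independent of the run and of $Z$. Hence $\rho=\pi$ there.

On $\{\sigma=1\}$, the pair $(G,x_t)$ is a function of $(I,F_t,Z_{>t})$. Put $\rho_i=\mathbb P(i\in\mathcal B_t\mid F_t,Z_{>t})$, which vanishes for $i\notin\mathcal A_t$. Jensen's inequality and Lemma 4.1 give

$$\varepsilon_t\le\frac1{2N}\,\mathbb E\sum_{i\in\mathcal A_t}\mathrm{kl}(\rho_i\|p_t)\le\frac{e_t}N.$$

**Step 4: the initial term.** Let $P_\pm$ be the laws of $W_0=(I,\xi^\circ,Z)$ given $\sigma=\pm1$. Using $P_-$ as a reference law gives $\mathsf I(\sigma;W_0)\le\frac12\mathrm{KL}(P_+\|P_-)$. By (2),

$$V(W_0)\le\mathrm{KL}(P_+\|P_-)=\frac1N\sum_i\mathbb E\,\mathrm{KL}(P_{\xi_i\mid Z}\|\mathcal T)\le\frac{e_{-1}}N.$$

The last step holds because $\mathcal T^N$ is a product measure. Summing Step 3 over $t$ and using (3) gives $V(W)\le24(4\Gamma+2\lambda)/N\le96(\Gamma+\lambda)/N$. ∎

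### 4.3. Proof of Theorem 3.6

Let $\varphi(W)\in[0,1]$ be the validation loss of the task and model described by $W$. Condition the run on an event $\Omega$. Given $\sigma=1$, the mean of $\varphi$ is $a_+=\mathbb E[\widehat R\mid\Omega]$. Given $\sigma=-1$, it is $a_-=\mathbb E[R^{new}\mid\Omega]$, because the replayed model does not use its validation set. For any constant $s$, Cauchy–Schwarz gives

$$|a_+-a_-|=2\,|\mathbb E[\sigma(\varphi-s)]|\le2\sqrt{V(W)\,\mathbb E(\varphi-s)^2}. \tag{4}$$

With $s=1/2$, the right side is at most $\sqrt{V(W)}$. Let $u=10\sqrt{(\Gamma+\ln(2/\delta))/N}$ and $\Omega=\{R^{new}-\widehat R>u\}$. If $\mathbb P(\Omega)\ge\delta/2$, Lemma 3.5 gives $a_--a_+<u$, which contradicts the definition of $\Omega$. The other tail is identical. This way of deriving a tail bound by conditioning is due to Marton (1986).

With $s=0$ and $\varphi^2\le\varphi$, Eq. (4) gives

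$$a_--a_+\le\sqrt{2V(W)(a_++a_-)}\le\tfrac13(a_++a_-)+\tfrac32V(W).$$

Hence $a_-\le2a_++\frac94V(W)$. Take $\Omega$ to be the event that the second inequality of the theorem fails. If $\mathbb P(\Omega)\ge\delta$, Lemma 3.5 again gives a contradiction. ∎

This proof applies to every $[0,1]$-valued function of $(\xi,Y,x_T)$ in place of the validation loss. We use that fact in Section 4.5.

### 4.4. Proof of Theorem 3.7

Use Lemma 3.5 with $\lambda=0$. Put $h=\mathbb E[\sigma\mid W]$ and $V=\mathbb Eh^2\le96\Gamma/N$. Let $X=X(W)\in[-1,1]$ be the population loss minus the validation loss of the task in $W$. Given $\sigma=-1$, it has mean zero and second moment at most $1/(4m)$. Thus

$$\mathbb E[R^{own}-\widehat R]=2\,\mathbb E[\sigma X]=2\,\mathbb E[hX].$$

On the set $\{h\le1/2\}$ we use

$$\mathbb E[X^2\mathbf 1\{h\le\tfrac12\}]\le2\,\mathbb E[X^2(1-h)]=2\,\mathbb E[X^2\mid\sigma=-1]\le\frac1{2m}.$$

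On its complement we use $h\le2h^2$. For every $u\ge0$ this gives

$$2\,|\mathbb E[hX]|\le\sqrt{2V/m}+4V\min\{1,u\}+2\sqrt{\mathbb EX^2\cdot\mathbb P(|X|>u)}. \tag{5}$$

It remains to bound the tail of $X$. Fix $\sigma=1$, $I=i$ and the whole schedule, which is independent of the tasks. Put $b^*=b_T+\sum_{t:\,i\in\mathcal B_t}b_t$.

Consider the hyperparameters received by task $i$, followed by $x_T$. Given the tasks and the earlier ones in this list, each has a law that is a mixture of kernels $\kappa_t$. Their joint density with respect to the product of the corresponding $Q_t$ therefore has second moment at most $e^{b^*}$. Under that product law they are independent of the tasks, and Hoeffding's inequality applies. By Cauchy–Schwarz,

$$\mathbb P(|X|>u\mid\sigma=1,I,\text{schedule})\le2e^{b^*/2-mu^2}.$$

For $\sigma=-1$, Hoeffding's inequality gives the same bound with $b^*=0$. Integrating the tail and using $\mathbb Eb^*\le\Gamma$ yields $\mathbb EX^2\le(\Gamma+2)/m$.

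If $b>0$, then $\mathbb Ee^{b^*/b}\le\prod_t(1+2p_tb_t/b)\le e^{2\Gamma/b}$. So $b^*>2\Gamma+b\ln N$ has probability at most $1/N$, and this is also true when $b=0$. For $u=\sqrt{\Gamma'/m}$ we conclude that $\mathbb P(|X|>u)\le3/N$. Substitute into (5) and use $\sqrt{192}+2\sqrt3<18$. ∎

### 4.5. Proof of Theorem 3.8

We round the trajectory for the analysis only. Put $p=B/N$, $\eta=Re^{-\Lambda}$ and

$$T'=\min\Big\{T,\Big\lceil\frac{\Lambda}{p(1-r)}\Big\rceil\Big\}.$$

Fix an $\eta$-net of the ball of radius $R$ with at most $(1+2e^\Lambda)^d\le e^{2d\Lambda}$ points. For $t\ge T-T'$, let $\bar x_t$ be the net point nearest to $x_t$, and put $\eta_t=\eta$. For earlier $t$, put $\bar x_t=0$ and $\eta_t=R$. The process $(\bar x_t)$ satisfies Assumptions 3.1 and 3.2 with

$$b\le2d\Lambda,\qquad\Gamma\le2d\Lambda(1+pT')\le4dH\Lambda^2.$$

One inner step is $(1-\alpha_y\mu)$-Lipschitz in $y$ and $1$-Lipschitz in $x$. A visit at time $t$ therefore turns a discrepancy $D$ between the true and rounded models into at most $rD+K\eta_t$. Rounding changes the final loss of a task by at most

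$$\epsilon(Y)=\min\Big\{1,\;M\eta+MK\sum_{t:\,Y_t\ne\bot}r^{n_t}\eta_t\Big\},$$

where $n_t$ counts the visits after time $t$. This quantity depends only on the visit times.

For a training task or a replayed task, the expected coefficient of $\eta_t$ in the sum is $w_t=p(1-p(1-r))^{T-1-t}$. We have

$$\sum_{t<T}w_t\le H-1,\qquad\sum_{t<T-T'}w_t\le(H-1)e^{-\Lambda}.$$

Hence $\mathbb E\epsilon\le2MKHRe^{-\Lambda}\le1/(Nm)$.

Apply the first bound of Theorem 3.6 to the rounded loss and to $\epsilon$, each with failure probability $\delta/2$. This gives

$$|R^{new}-\widehat R|\le20\sqrt{\frac{4dH\Lambda^2+\ln(4/\delta)}N}+\frac2{Nm}.$$

For the second claim, apply Theorem 3.7 to the rounded process. Since $\ln N\le\Lambda$, we have $\Gamma'\le CdH\Lambda^2$. Rounding changes the expected gap by at most $2/(Nm)$. ∎

### 4.6. Proof of Theorem 3.9

The construction makes Algorithm 1 repeat the majority-vote attack on a holdout set (Blum & Hardt, 2015) and store each outcome in the inner iterates.

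**The instance.** Put $p=B/N$, $h=\lceil1/p\rceil$, $k=d-1$, $n=Nm$ and

$$J=\Big\lfloor\min\Big\{\frac E4,\frac1{1-r}\Big\}\Big\rfloor\ge\frac H{16}.$$

Then $1\le hp\le2$ and $2Jh\le T$. Divide the last $2Jh$ rounds into $J$ stages. Each stage has a *collecting* phase followed by a *writing* phase, both of $h$ rounds.

In every task, $z$ is uniform on $\{\pm1\}^{J\times k}$, with rows $z_s$. Let $y\in\mathbb R^{J\times k}$, $y_0=0$ and $x_0=0$. Consider the lattice points $a=(t,u)\in\mathbb Z\times\mathbb Z^k$ with $0\le t\le T$ and $\|u\|_\infty\le2n$. For $t<T$, define $\mathrm{next}(a,z)=(t+1,u')$, where:

- $u'=u+Bmz_s$ if $t$ lies in the collecting phase of stage $s$;
- $u'=0$ if $t$ is the last round of a writing phase;
- $u'=u$ otherwise.

If $t$ lies in the writing phase of stage $s$, let $\Psi(a)$ have row $s$ equal to $\mathrm{sgn}(u)/\sqrt k$ and all other rows zero. Here $\mathrm{sgn}(0)=1$. For other $t$, put $\Psi(a)=0$.

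Let $\chi$ be a smooth radial function with values in $[0,1]$ that equals 1 for $\|x\|\le1/4$ and 0 for $\|x\|\ge1/2$. Extend $\Psi$ by $\Psi(x)=\sum_a\chi(x-a)\Psi(a)$. Its Lipschitz constant is bounded by an absolute constant. Put

$$g(x,y)=\frac\mu2\|y\|^2-\frac{c_0}{\alpha_y}\langle\Psi(x),y\rangle.$$

The condition $r\ge1/2$ forces $\alpha_y\mu\le1/2$. So $\nabla_yg$ is $(1/\alpha_y)$-Lipschitz for a small absolute $c_0$. A visit maps $y$ to $ry+A\Psi(x)$, where $A=c_0\sum_{j<K}(1-\alpha_y\mu)^j\ge c_0$.

Let $c_1=10^{-4}/2$, $C_1=48/c_1$, $\gamma=1/(A\sqrt{C_1J})$ and $\alpha_x=3n\sqrt d$. Define

$$\ell(x,y;z)=\frac12+\frac1{\alpha_x}\sum_{a:\,t<T}\chi(x-a)\langle a-\mathrm{next}(a,z),x-a\rangle-\frac12\sum_{a:\,t=T}\chi(x-a)\tanh(\gamma\langle y,z\rangle).$$

At most one bump is nonzero at any point, and $\|a-\mathrm{next}(a,z)\|\le\alpha_x$. Thus $\ell\in[0,1]$, and $\ell$ is $C\sqrt d$-Lipschitz.

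**The trajectory.** At a lattice point with $t<T$ we have $\nabla_y\ell=0$, so ITD and AID both return $\nabla_x\ell$. Hence $x_{t+1}$ is the average of $\mathrm{next}(x_t,z)$ over the $Bm$ validation points of the batch.

It follows that $x_t$ stays on the lattice. During the writing phase of stage $s$, its second component is

$$u^{(s)}=\sum_{i,j}\nu_{i,s}\,(z_{ij})_s.$$

Here $\nu_{i,s}$ counts the visits to task $i$ in the collecting phase of that stage, and $z_{ij}$ is the $j$th validation point of task $i$. At the end, $x_T=(T,0)$.

By symmetry of $z$, we have $R^{own}=R^{new}=1/2$. The expected gap is therefore $\frac12\mathbb E\tanh(\gamma\langle y_1,z_{11}\rangle)$, and

$$\gamma\langle y_1,z_{11}\rangle=\sum_{s,l}\frac{w_s}{\sqrt{C_1Jk}}\,\eta_{s,l},\qquad\eta_{s,l}=\mathrm{sgn}(u_l^{(s)})\,(z_{11})_{s,l}. \tag{6}$$

Here $w_s$ is the sum of $r^{\#\text{later visits}}$ over the visits to task 1 in the writing phase of stage $s$. Given the schedule, the $\eta_{s,l}$ are independent signs. Their means $\beta_s$ do not depend on $l$, and they are nonnegative because $\mathrm{sgn}$ is monotone.

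**The bias of one stage.** Fix $s$, $l$ and the schedule. Let $\beta_{ij}$ be the correlation of $\mathrm{sgn}(u_l^{(s)})$ with $(z_{ij})_{s,l}$. Bessel's inequality gives $\sum_{i,j}\beta_{ij}^2\le1$. Khintchine's inequality gives

$$\sum_{i,j}\nu_{i,s}\beta_{ij}=\mathbb E|u_l^{(s)}|\ge\Big(\frac13\sum_{i,j}\nu_{i,s}^2\Big)^{1/2}\ge\sqrt{n/3},$$

since $\sum_{i,j}\nu_{i,s}=hBm\ge n$.

Now average over the schedule, and write $\nu=\nu_{1,s}$. Symmetry gives $\mathbb E\beta_s^2\le1/n$ and $\mathbb E[\nu\beta_s]\ge1/\sqrt{3n}$. The variable $\nu$ is binomial with mean at most 2, so $\mathbb E\nu^2\le6$ and $\mathbb E\nu^4\le94$. By Hölder's inequality,

$$\frac1{\sqrt3}\le\frac14+94^{1/4}\,\mathbb P\Big(\beta_s\ge\frac1{8\sqrt n}\Big)^{1/4}.$$

The probability is thus at least $10^{-4}$.

**Combining the stages.** Call stage $s$ *good* if $\beta_s\ge1/(8\sqrt n)$ and task 1 is visited in its writing phase. These two events are independent, so a stage is good with probability at least $c_1$. Consequently, with probability at least $c_1/2$, there are at least $c_1J/2$ good stages.

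Let $n_1,\dots,n_{2J}$ count the visits to task 1 in the $2J$ phases. Markov's inequality gives $\mathbb P(\sum_jn_j^2>C_1J)\le12/C_1=c_1/4$. So with probability at least $c_1/4$, there are at least $c_1J/2$ good stages and $\sum_jn_j^2\le C_1J$.

On this event, $\sum_sw_s^2\le C_1J$, and task 1 has at most $C_1J$ visits during the stages. Since $r\ge e^{-2(1-r)}\ge e^{-2/J}$, each good stage has $w_s\ge e^{-2C_1}$. The coefficients in (6) then have squared sum at most 1, and the conditional mean of (6) is at least $c\sqrt{Jk/n}$.

Apply the second part of Lemma 4.3 on this event and the first part on its complement. The expected gap is at least $c\min\{1,\sqrt{dH/(Nm)}\}$, which is the bound for $R^{own}$.

For $R^{new}$, use the construction for $m=1$, and let each task distribution be a point mass at a uniform $z$. The $m$ validation points of a task then coincide, so the run is that of $m=1$. We still have $R^{new}=1/2$.

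Finally, let $\mu=0$. For $t<T$, announce $(t,\mathrm{sgn}\,u)$ in place of $x_t=(t,u)$. This leaves $\Psi$, and hence every model, unchanged. The announced point takes at most $2^k$ values, and $x_T$ is constant. So Assumption 3.2 holds with $b=k\ln2$ and $\Gamma=bE$. ∎

### 4.7. Proof of Theorem 3.10

The inner iterates will act as a ring of memory cells, around which the validation labels travel.

Let $z$ be a fair sign, $x_0=y_0=0$, $g(x,y)=\frac\mu2(y-x/2)^2$ and $\alpha_y=(1-4^{-1/K})/\mu$. A visit maps $y$ to $y/4+3x/8$.

Suppose that all hyperparameters lie in $\{-1,0,1\}$, so that $|y|\le1/2$. Let $a$ and $a'$ be the last and second-to-last values received by a task, with missing values set to 0. Then

$$\Big|y-\frac3{32}(4a+a')\Big|\le\frac1{32}.$$

These nine intervals are disjoint. Choose smooth compactly supported functions $A_1,A_2:\mathbb R\to[-1,1]$ that equal $a$ and $a'$, respectively, on a neighborhood of each interval. With $\chi$ as in Section 4.6, put

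$$\mathrm{next}(y,z)=A_2(y)+(1-A_2(y)^2)z,$$

$$\ell(x,y;z)=\frac12-\frac{zA_1(y)}4+\sum_{j=-1}^1\chi(5(x-j))\,\big(j-\mathrm{next}(y,z)\big)(x-j).$$

Since $|\mathrm{next}|\le5/4$, the sum has absolute value at most $9/40$. Hence $\ell\in[0,1]$. The first two derivatives of $\ell$ are bounded by absolute constants. Choose an absolute $\mu$ so large that $\nabla\ell$ is $L$-Lipschitz for $L=5\mu/4$. Then $\nabla g$ is also $L$-Lipschitz, and $\alpha_yL\le15/16$.

For $x\in\{-1,0,1\}$ and $y$ in one of the intervals, $\partial_y\ell=0$ and $\partial_x\ell=x-\mathrm{next}(y,z)$. With $\alpha_x=1$, both ITD and AID therefore set $x_{t+1}=a'$ if $a'\ne0$, and $x_{t+1}=z$ otherwise. By induction, $x_t\in\{-1,0,1\}$ under every schedule.

Now let round $t$ visit task $(t\bmod N)+1$. The first pass gives $x_i=z_i$ for $1\le i\le N$. At $t=N$ we have $a'=x_0=0$, so $x_{N+1}=z_1$. For $t>N$ we have $x_{t+1}=x_{t-N}\ne0$. Thus $(x_t)_{t\ge1}$ has period $N+1$.

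For $T=N(N+1)$, the last visit to task $i$ occurs at

$$t=N^2+i-1=i+(N-1)(N+1).$$

At that time $x_t=z_i$, so $A_1(y_i)=z_i$ and the validation loss is $1/4$. A fresh fair sign gives expected loss $1/2$ for every model. ∎

## 5. Discussion of the Assumptions and the Remaining Cases

All results assume a bounded loss and i.i.d. tasks. They bound generalization gaps and make no claim that the outer optimizer converges. For nonconvex inner problems we need Assumption 3.2, which holds for finite-precision hyperparameters and for bounded ones perturbed by Gaussian noise. Noiseless real hyperparameters are covered only under Assumption 3.3. Schedules that select tasks according to their losses are not covered.

The instances in Theorem 3.9 are worst-case constructions. They use a clock coordinate, a large outer step and a domain of polynomial radius. They do not rule out better bounds for small outer steps, or when $MR$ is held constant.

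Two quantitative questions remain open. We have shown Theorem 3.7 to be sharp only when $N\ge\Gamma\min\{m,\Gamma'\}$, a range that includes few-shot learning with many tasks. We also do not know whether random reshuffling needs the factor $\ln N$ in Table 2.

## 6. Discussion on the Applicability of Warm-Start Strategy in Meta-Learning

Keeping one inner iterate per task still costs memory. When that cost is acceptable, random task sampling protects warm-start statistically. The outer optimizer does not know which task will receive its next hyperparameter, and Lemma 3.5 shows that knowing all earlier recipients helps it by at most a constant factor in the worst-case bound.

Under the assumptions above, this has three practical consequences.

- **Deployment.** The validation loss of warm-started tasks estimates the test loss of replay. Replay needs about $E$ stored hyperparameters and $KE$ inner steps. Our guarantee does not transfer to a cold start from $x_T$.
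- **Task order.** Sampling or reshuffling gives a guarantee that a fixed cyclic order can violate.
- **Inner steps.** For a strongly convex inner problem under uniform sampling, $K\ge1/(\alpha_y\mu)$ gives $H\le3$. Warm-start then has the cold-start rate $\widetilde O(\sqrt{d/N})$ for every $T$.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

Anonymous. Untitled manuscript on the uniform stability of warm-start and cold-start ITD and AID methods for hyperparameter tuning.

Bao, F., Wu, G., Li, C., Zhu, J., and Zhang, B. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

Baxter, J. A model of inductive bias learning. *Journal of Artificial Intelligence Research*, 12, 2000.

Blanc, G. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

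Blum, A. and Hardt, M. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

Carlen, E., Lieb, E. H., and Loss, M. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13, 2006.

Grazzi, R., Pontil, M., and Salzo, S. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. *Journal of Machine Learning Research*, 24(167), 2023.

Guo, Z., Hu, Q., Zhang, L., and Yang, T. Randomized stochastic variance-reduced methods for multi-task stochastic bilevel optimization. arXiv:2105.02266, 2021.

Maddah-Ali, M. A. and Tse, D. Completely stale transmitter channel state information is still very useful. *IEEE Transactions on Information Theory*, 58, 2012.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

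Pillutla, K., Malik, K., Mohamed, A., Rabbat, M., Sanjabi, M., and Xiao, L. Federated learning with partial model personalization. *ICML*, 2022.

Vicol, P., Lorraine, J., Pedregosa, F., Duvenaud, D., and Grosse, R. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.

Wang, C.-C. On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback. *IEEE Transactions on Information Theory*, 58, 2012.

Wang, R., et al. Lower bounds of uniform stability in gradient-based bilevel algorithms for hyperparameter optimization. *NeurIPS*, 2024.

Wang, Z., Long, C., and Mao, Y. Generalization in federated learning: A conditional mutual information framework. arXiv:2503.04091, 2025.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Zhang, X., Chen, H., Gu, B., Gong, T., and Zheng, F. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. *IJCAI*, 2024. Also arXiv:2604.04090.
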